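# When Synergy Forces Malls: Hotelling-Downs in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshelevich, Lin and Prisament introduced a Hotelling-Downs game in which a client's cost for a location is its distance divided by the number of facilities there. On an interval, this permits malls but does not force them. We show that in three or more dimensions it does force them. If the clients have a continuous positive density on a convex body, then every pure Nash equilibrium with $k$ facilities consists of at most $C$ malls, each with at least $k/C$ facilities, and costs at most $C$ times the optimum. Here $C$ depends on the market but not on $k$, and equilibria exist for all large $k$. For uniform clients on an isotropic body of sufficiently high dimension, such as a cube, every equilibrium with $k\ge3$ is a single mall. We also study the model in which distance is divided by the $p$-th power of the number of facilities. On the uniform interval, its Price of Anarchy is unbounded for $1<p<4/3$ and bounded for $p\ge3$. The plane with $p=1$ remains open.

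## 1 Introduction

Hotelling [9] proposed his model of spatial competition partly to explain why competitors locate next to each other. The explanation works for two firms and breaks down for more. On an interval with uniform clients, no equilibrium of the classic model has three firms at one point [6]. Real stores, however, gather by the hundreds, and political candidates gather in a few large parties.

Anshelevich, Lin and Prisament [1] suggested a simple reason: clients value having many options at one destination. In their model, a client at $x$ who visits a *stack* of $n_i$ facilities at $x_i$ pays $|x-x_i|/n_i$, and the facilities of a stack share its clients equally. For uniform clients on an interval, they show that one central mall is an equilibrium and that the Price of Anarchy is at most $225/64$.

This does not yet explain why malls form. As they observe, evenly spaced pairs of facilities are also an equilibrium, with exactly the same cost as the mall. We therefore ask: *when does synergy force every equilibrium to consist of a few large malls?* We study this in $\mathbb R^d$ with the cost $|x-x_i|/n_i^p$. Both higher dimensions and general exponents $p$ are raised as open directions in [1].

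### 1.1 Our Contributions

Unless stated otherwise, the clients have a continuous positive density on a convex body in $\mathbb R^d$. All equilibria are pure. We call the synergy **strong** if

$$\left(\frac{2}{1+2^{-p}}\right)^d>2. \tag{1}$$

The original cost, $p=1$, satisfies (1) exactly when $d\ge3$.

*Our main result is that under strong synergy, every equilibrium has at most $C$ stacks, each with at least $k/C$ facilities, and the Price of Anarchy is at most $C$* (Theorem 5.1). The constant depends on the market and on $p$, but not on $k$. Equilibria exist for all large $k$. For large $d$, condition (1) reads $p>(2+o(1))/d$. This is within a factor $2+o(1)$ of necessary, since for $p<1/d$ all stacks in an equilibrium have bounded size (Lemma 4.2).

In high dimensions the structure is more rigid. *For uniform clients on an isotropic body, $d\ge d_0(p)$ and $k\ge3$, every equilibrium places all facilities at one point* (Theorem 6.1). Thus any fixed $p>0$ restores Hotelling's principle of minimum differentiation in these markets.

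The authors of [1] expected exponents $p>1$ to help the Price of Anarchy, since they encourage larger stacks. *On the uniform interval, we show that the Price of Anarchy is instead unbounded for $1<p<4/3$, and is bounded again for $p\ge3$* (Proposition A.1 and Theorem 5.2). Moderate synergy makes malls much better for the clients without making it profitable for a facility to join a neighbor. The table gives our ranges in low dimensions.

| $d$ | Stacks have bounded size | Unbounded Price of Anarchy (uniform cube) | Malls are forced |
|---|---|---|---|
| 1 | $p<1$ | $1<p<4/3$ | $p\ge3$ (uniform clients) |
| 2 | $p<1/2$ | $1/2<p<3/5$ | $p\ge1.272$ |
| 3 | $p<1/3$ | $1/3<p<12/35$ | $p\ge0.768$ |

We do not settle the exponents between the last two columns. In particular, we do not know whether malls are forced in the plane when $p=1$.

The proof begins with a volume comparison. When a stack of size $n$ gains a facility, its client set dilates. Under (1), the volume grows by more than the factor $1+1/n$ needed to pay the newcomer, and an equilibrium can contain only one such stack. However, the dilation can be stopped by the boundary of the market or by smaller stacks. Client sets can also have remote pieces, the *bubbles* of [1]. Most of our work goes into showing that these obstacles cannot protect every stack.

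### 1.2 Related Work

The closest work is [1], which introduced the model and analyzed $d=p=1$. We use its observation that facility utilities in an equilibrium differ by a factor of at most 2. Its analysis of bubbles relies on the order of the line, and we do not use it.

Without synergy, Eaton and Lipsey [6] studied equilibria with many firms, and Shaked [13] showed that three firms have no equilibrium in the plane. Fournier and Scarsini [7] studied existence and efficiency on networks. De Palma, Ginsburgh, Papageorgiou and Thisse [4] recovered minimum differentiation by making client choices sufficiently random. Consumer search gives another reason for firms to cluster [5, 14].

In economic geography, the model of Harris and Wilson [8] also makes attraction a power of size, and dispersed patterns in it can lose stability (see, e.g., [12]). That model has finitely many zones, probabilistic clients and continuously adjustable center sizes. Our facilities are indivisible players who may locate anywhere.

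Geometrically, the client sets form a multiplicatively weighted Voronoi diagram [2]. Our high-dimensional result uses Klartag's bounds [11] for the slicing problem and for the isoperimetric problem of Kannan, Lovász and Simonovits [10]. Dimension-free isoperimetric bounds have recently appeared (see [3]), but we do not need them.

## 2 Our Model

**Markets and stacks.** A *market* is a compact convex set $X\subset\mathbb R^d$ with nonempty interior, together with a probability measure $\mu$ whose density $f$ is continuous and positive on $X$. Each of $k$ facilities chooses a point of $X$. The facilities at one point form a *stack*. Stack $i$ has location $x_i$, size $n_i$ and *weight* $a_i=n_i^p$, where $p>0$ is fixed. Define

$$c_i(x)=\frac{|x-x_i|}{a_i},\qquad c(x)=\min_i c_i(x),\qquad U_i=\{x\in X:c_i(x)=c(x)\}.$$

The clients in $U_i$ *use* stack $i$. Ties lie on finitely many spheres and hyperplanes, so they have measure zero. Let $u_i=\mu(U_i)$. Each facility in stack $i$ has utility $v_i=u_i/n_i$. The *radius* of the stack is $R_i=\max_{x\in U_i}|x-x_i|$.

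**Solution cost and Price of Anarchy.** A placement is an *equilibrium* if no facility can increase its utility by moving. The cost of a placement is $\int c\,d\mu$, and $\mathrm{OPT}$ is the infimum of this cost. The Price of Anarchy is the supremum of the equilibrium costs divided by $\mathrm{OPT}$.

**Notation.** We write $|A|$ for volume, $B(x,t)$ for a closed ball, and $D$ for the diameter of $X$. The letter $C$ denotes a positive constant that may change from line to line. It depends only on $X$, $f$ and $p$. On subsets of $X$, the measure $\mu$ and volume agree up to a factor $C$. Moreover,

$$t^d/C\le\mu(B(x,t))\le Ct^d\qquad(x\in X,\ 0<t\le D). \tag{2}$$

The lower bound holds because $X\cap B(x,t)$ contains $x+(t/D)(X-x)$. The upper bound holds for all $t>0$.

## 3 Properties of the optimal solution

We first determine when the clients benefit from large stacks.

**Lemma 3.1.** $\mathrm{OPT}=\Theta\big(k^{-\max\{p,\,1/d\}}\big)$.

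*Proof.* In any placement, the set $\{c\le t\}$ is covered by the balls $B(x_i,a_it)$. Hence

$$\mu\{c\le t\}\le Ct^d\sum_i n_i^{pd}\le Ct^dk^{\max\{pd,1\}}.$$

At least half of the clients therefore pay $k^{-\max\{p,1/d\}}/C$ or more. For the upper bound, a single stack costs at most $Dk^{-p}$. Also, $X$ can be covered by at most $k$ balls of radius $Ck^{-1/d}$ centered in $X$, and occupying their centers costs at most $Ck^{-1/d}$. ∎

**Proposition 3.1.** *If $pd>1$ and $k$ is sufficiently large, then every placement with a single stack is an equilibrium.*

*Proof.* A facility that leaves the stack attracts only clients within distance $D/(k-1)^p$ of its new location. Their mass is at most $C(k-1)^{-pd}$, which is below $1/k$ for large $k$. ∎

Since $2/(1+2^{-p})\le2^{p/2}$, strong synergy implies $pd>2$. So Proposition 3.1 applies under (1).

## 4 Properties of Nash equilibria

Our main tool is the deviation in which a facility joins another stack.

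**Definition 4.1.** Let $U_i^+=\{x\in X:|x-x_i|\le(n_i+1)^pc(x)\}$. The **halo** of stack $i$ is $H_i=U_i^+\setminus U_i$. The stack is **inviting** if $n_i\mu(H_i)>u_i$, or equivalently if $\mu(U_i^+)>(n_i+1)v_i$.

An inviting stack is one whose members would gain from the arrival of another facility. The utility bounds in the next lemma come from [1, Proposition 5.1].

**Lemma 4.1.** *In an equilibrium, any two distinct stacks satisfy*

$$\mu(U_i^+)\le(n_i+1)v_j. \tag{3}$$

*Consequently, $1/(2k)\le v_i\le2/k$ for every $i$, and at most one stack is inviting.*

*Proof.* Suppose a facility moves from stack $j$ to stack $i$. No stack other than $i$ becomes cheaper, so the enlarged stack receives almost all of $U_i^+$. This gives (3).

Since $U_i\subseteq U_i^+$, we get $v_j\ge n_iv_i/(n_i+1)\ge v_i/2$. The average utility of a facility is $1/k$, so the stated bounds follow. Finally, if $i$ is inviting, then (3) gives $v_i<v_j$ for all $j\ne i$. This can hold for only one $i$. ∎

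**Lemma 4.2.** *In an equilibrium, $c(x)\le Ck^{-1/d}$ for all $x\in X$. Thus every equilibrium costs at most $Ck^{\max\{0,\,p-1/d\}}\,\mathrm{OPT}$. If $pd<1$, then every stack has size at most $C$.*

*Proof.* Suppose $c(x)>0$, and let a facility move to $x$. The function $c$ is 1-Lipschitz, and no existing stack becomes cheaper. So the facility receives almost all clients in $B(x,c(x)/2)$. Their mass is at most $2/k$, and (2) gives the first claim. The second follows from Lemma 3.1.

We also have $R_i\le Cn_i^pk^{-1/d}$. Hence $n_i/(2k)\le u_i\le Cn_i^{pd}/k$, which bounds $n_i$ when $pd<1$. ∎

### The Geometry of Client Sets

The remaining lemmas of this section hold for every placement. The first is the classical fact that a lighter stack beats a heavier one only inside a ball of Apollonius.

**Lemma 4.3.** *If $a_j\le ta_i$ with $t<1$, then $R_j\le\frac{t}{1-t}|x_i-x_j|$.*

*Proof.* Every $x\in U_j$ satisfies $|x-x_j|\le t|x-x_i|\le t|x-x_j|+t|x_i-x_j|$. ∎

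For $0<\theta\le1$, define

$$q_i=\left(\frac{n_i}{n_i+1}\right)^p,\qquad \delta_i(\theta)=\frac{\theta(1-q_i)}{1+\theta q_i}.$$

The function $y\mapsto1-(1+y)^{-p}$ is concave, so $(1-2^{-p})/n_i\le1-q_i\le p/n_i$. Therefore

$$\frac{\theta(1-2^{-p})}{2n_i}\le\delta_i(\theta)\le\min\left\{1,\frac p{n_i}\right\}. \tag{4}$$

**Lemma 4.4 (The Expansion Lemma).** *Let $x\in U_i$, and let $z\in X$ use a stack of weight at least $\theta a_i$. If $|z-x|\le\delta_i(\theta)|x-x_i|$, then $z\in U_i^+$.*

*Proof.* Write $\delta=\delta_i(\theta)$, and note that $1-\delta/\theta=q_i(1+\delta)$. Let $z\in U_l$ with $a_l\ge\theta a_i$. Since $c_l(x)\ge c_i(x)$,

$$c(z)=c_l(z)\ge c_i(x)-\frac{|z-x|}{\theta a_i}\ge\frac{|x-x_i|}{a_i}\left(1-\frac\delta\theta\right)=\frac{(1+\delta)|x-x_i|}{(n_i+1)^p}\ge\frac{|z-x_i|}{(n_i+1)^p}.\qquad∎$$

**Lemma 4.5.** *Under strong synergy, there are $\theta\in(0,1)$ and $\beta>1$, depending only on $p$ and $d$, such that every stack satisfies*

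$$(1+\delta_i(\theta))^d\ge1+\beta/n_i. \tag{5}$$

*Proof.* The function

$$\phi(s)=d\log_2\frac{1+\theta}{1+\theta2^{-ps}}$$

is concave and vanishes at $0$. By (1), we can choose $\theta<1$ so that $\beta:=\phi(1)>1$. For $s=\log_2(1+1/n_i)\in(0,1]$, we obtain

$$(1+\delta_i(\theta))^d=2^{\phi(s)}\ge2^{\beta s}=(1+1/n_i)^\beta\ge1+\beta/n_i.\qquad∎$$

To apply the Expansion Lemma, we need a stack that does not compete with much lighter ones. Fix $\theta\in(0,1)$.

**Definition 4.2.** Stack $j$ is **unblocked** if no client in $B(x_j,2R_j)$ uses a stack of weight less than $\theta a_j$.

**Lemma 4.6 (The Descent Lemma).** *There is $K=K(\theta)\ge2$ such that, for every stack $i$, some unblocked stack $j$ satisfies $B(x_j,2R_j)\subseteq B(x_i,KR_i)$.*

*Proof.* Start with $i_0=i$. If $i_{t-1}$ is not unblocked, choose a stack $i_t$ of weight less than $\theta a_{i_{t-1}}$ that is used by a client $y_t\in B(x_{i_{t-1}},2R_{i_{t-1}})$. The weights decrease, so the sequence ends at an unblocked stack.

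Let $L_t=|x_{i_t}-x_i|+2R_{i_t}$. We compare each stack in the sequence with the *first* one. Since $a_{i_t}\le\theta^ta_i$ and $y_t$ uses $i_t$, we have $|y_t-x_{i_t}|\le\theta^t|y_t-x_i|$. Also $|y_t-x_i|\le L_{t-1}$, so $|x_{i_t}-x_i|\le(1+\theta^t)L_{t-1}$. Lemma 4.3 then gives

$$L_t\le\left(1+\frac{2\theta^t}{1-\theta^t}\right)|x_{i_t}-x_i|\le\frac{(1+\theta^t)^2}{1-\theta^t}\,L_{t-1}.$$

As $L_0=2R_i$, we may take $K=2\prod_{t\ge1}(1+\theta^t)^2/(1-\theta^t)$, which is finite. ∎

## 5 Price of Anarchy

We now prove our main result. Assume strong synergy, and take $\theta$, $\beta$ and $K$ from Lemmas 4.5 and 4.6. Choose $\varepsilon\in(0,1/3)$ with

$$\beta(1-\varepsilon)(1-3\varepsilon)-2p\varepsilon>1. \tag{6}$$

Next choose $\eta>0$ so small that both of the following hold:

- $f(x)\ge(1-\varepsilon)f(y)$ whenever $x,y\in X$ and $|x-y|\le\eta$.
- For every $y\in X$, the clients within distance $4\eta$ of $\partial X\cup\{y\}$ have mass at most $\varepsilon$.

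Finally, set

$$r=\frac{\eta}{2K},\qquad\rho=\frac{(1-\theta)r}{8},\qquad\theta_0=\frac{r}{r+2D}.$$

These constants depend only on the market and $p$. Note that $8\rho\le r\le\eta$.

Fix an equilibrium. Let $y^*$ be the location of its inviting stack, or any point of $X$ if there is none. For $t=1,\dots,4$, define

$$G_t=\{x\in X:\operatorname{dist}(x,\partial X\cup\{y^*\})\ge t\eta\}.$$

Then $\mu(G_4)\ge1-\varepsilon$, and every point within distance $\eta$ of $G_{t+1}$ lies in $G_t$.

Let $M$ be the size of the largest stack, and put $\ell=(M/k)^{1/d}$. By Lemma 4.1, every stack has $u_i\le2\ell^d$. Our goal is to bound $\ell$ from below.

### Bounding Sizes of Stacks

We first show that a stack with clients in $G_2$ cannot have a small radius. This limits how light it can be compared with its competitors.

**Lemma 5.1.** *Suppose $z\in G_2$ uses stack $l$. Then $R_l\ge r$. Moreover, for every stack $i$ we have $a_l\ge\theta_0a_i$, and if $|z-x_i|\le4\rho$, then $a_l\ge\theta a_i$.*

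*Proof.* Suppose $R_l<r$. Then $x_l\in G_1$, so the ball $B=B(x_l,\eta/2)$ lies in $X$ and misses $y^*$. Lemma 4.6 gives an unblocked stack $j$ with $B(x_j,2R_j)\subseteq B$.

Dilate $U_j$ about $x_j$ by the factor $1+\delta_j(\theta)\le2$. The image lies in $B(x_j,2R_j)$, so Lemma 4.4 places it in $U_j^+$. By (5), $n_j|H_j\cap B|\ge\beta|U_j|$. By the choice of $\eta$ and by (6),

$$n_j\mu(H_j)\ge\beta(1-\varepsilon)u_j>u_j.$$

Thus $j$ is inviting, although $x_j\ne y^*$. This contradiction proves $R_l\ge r$.

The remaining claims are immediate if $a_l\ge a_i$. Otherwise $|z-x_l|\le|z-x_i|$, so $|x_l-x_i|\le2|z-x_i|$. Lemma 4.3 gives

$$r\le\frac{a_l}{a_i-a_l}\cdot2|z-x_i|,\qquad\text{that is,}\qquad a_l\ge\frac{r}{r+2|z-x_i|}\,a_i.$$

The last fraction is always at least $\theta_0$. When $|z-x_i|\le4\rho$, it is at least $1/(2-\theta)\ge\theta$. ∎

Next we bound the mass of distant clients, including those in bubbles. Distant clients generate a thick halo, and a stack that is not inviting has a small halo. Define

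$$F_i=(U_i\cap G_3)\setminus B(x_i,\rho).$$

**Lemma 5.2.** *If stack $i$ is not inviting, then $\mu(F_i)\le C\ell\,u_i$.*

*Proof.* We may assume $|F_i|>0$. Let $N=\lceil1/\delta_i(\theta_0)\rceil$ and $\sigma=\rho/(2N)$. By (4), $N\le Cn_i$. For $t=0,\dots,N$, define the compact set

$$P_t=\{x\in U_i:\operatorname{dist}(x,F_i)\le t\sigma\}.$$

Let $t<N$, $x\in P_t$ and $|z-x|\le\sigma$. Then $|x-x_i|\ge\rho/2$, so $|z-x|\le\delta_i(\theta_0)|x-x_i|$. Also, $z$ is within distance $\rho/2$ of $G_3$, so $z\in G_2$. Lemmas 5.1 and 4.4 show that $z\in U_i^+$. Hence

$$P_t+B(0,\sigma)\subseteq P_{t+1}\cup H_i.$$

We have $F_i\subseteq P_t$ and $|F_i|\le C\ell^d$. The Brunn–Minkowski inequality therefore gives

$$|P_{t+1}|+|H_i|\ge|P_t|+\frac{\sigma}{C}|P_t|^{1-1/d}\ge|P_t|+\frac{\sigma|F_i|}{C\ell}.$$

Summing over $t<N$ and using $N\sigma=\rho/2$, we obtain

$$\frac{|F_i|}{C\ell}\le|U_i|+N|H_i|.$$

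Since $i$ is not inviting, $N|H_i|\le Cn_i\mu(H_i)\le Cu_i$. The lemma follows. ∎

**Lemma 5.3.** *The largest stack has size $M\ge k/C$.*

*Proof.* Suppose $\ell$ is so small that $2\ell^d\le\varepsilon$, and that Lemma 5.2 gives $\mu(F_i)\le\varepsilon u_i$ for every stack that is not inviting. It suffices to derive a contradiction.

The inviting stack, if there is one, has client mass at most $\varepsilon$. So the other stacks serve mass at least $1-2\varepsilon$ in $G_4$. One of them, say $i$, satisfies $\mu(U_i\cap G_4)\ge(1-2\varepsilon)u_i$. Removing $F_i$ gives

$$\mu\big(U_i\cap G_4\cap B(x_i,\rho)\big)\ge(1-3\varepsilon)u_i>0. \tag{7}$$

In particular, $x_i$ is within distance $\rho$ of $G_4$. The ball $B=B(x_i,4\rho)$ therefore lies in $G_3$. We will show that $i$ is inviting.

Let $\lambda=1+\delta_i(\theta)\le2$ and $m(s)=|U_i\cap B(x_i,s)|$. For $s\in[\rho,2\rho]$, dilate $U_i\cap B(x_i,s)$ about $x_i$ by the factor $\lambda$. The image lies in $B(x_i,\lambda s)\subseteq B$, and Lemmas 5.1 and 4.4 place it in $U_i^+$. Thus $\lambda^dm(s)\le m(\lambda s)+|H_i\cap B|$. By (5),

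$$\frac\beta{n_i}m(\rho)\le m(\lambda s)-m(s)+|H_i\cap B|. \tag{8}$$

We average over $s$ to control the difference on the right. Since $m$ is nondecreasing,

$$\int_\rho^{2\rho}\big(m(\lambda s)-m(s)\big)\frac{ds}s=\int_{2\rho}^{2\lambda\rho}m(s)\frac{ds}s-\int_\rho^{\lambda\rho}m(s)\frac{ds}s\le\big(m(4\rho)-m(\rho)\big)\ln\lambda.$$

Here $m(4\rho)-m(\rho)=|F_i\cap B|$, and (4) gives $\ln\lambda/\ln2\le2p/n_i$. Integrating (8) against the probability measure $ds/(s\ln2)$ on $[\rho,2\rho]$ yields

$$n_i|H_i\cap B|\ge\beta m(\rho)-2p|F_i\cap B|.$$

Multiply by $\min_Bf$, which is at least $(1-\varepsilon)\max_Bf$. Using (7) and then (6), we get

$$n_i\mu(H_i)\ge\big(\beta(1-\varepsilon)(1-3\varepsilon)-2p\varepsilon\big)u_i>u_i.$$

So $i$ is inviting, contrary to its choice. ∎

### Bounding the Price of Anarchy

One large stack makes every client's cost small, and this leaves no room for small stacks.

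**Theorem 5.1.** *Fix a market and an exponent $p$ satisfying (1), for example $p=1$ and $d\ge3$. There is a constant $C$ such that, for every $k$, every equilibrium*

1. *has at least $k/C$ facilities in each stack, and hence at most $C$ stacks;*
2. *costs at most $C\cdot\mathrm{OPT}$.*

*Equilibria exist for all sufficiently large $k$.*

*Proof.* By Lemma 5.3, $c(x)\le D/M^p\le Ck^{-p}$ for every $x\in X$. Since $pd>1$, Lemma 3.1 gives the second claim.

The same bound gives $R_i\le C(n_i/k)^p$. By Lemma 4.1 and (2),

$$\frac{n_i}{2k}\le u_i\le C\left(\frac{n_i}k\right)^{pd}.$$

As $pd>1$, this bounds $n_i/k$ from below. Existence follows from Proposition 3.1. ∎

Condition (1) never holds for $d=1$, because the dilation does not double the interval of a singleton (a stack of size 1). For large $p$, we can handle singletons separately.

**Lemma 5.4.** *Let the clients be uniform on $[0,1]$, and let $p\ge3$. There is a constant $C$ such that, in any equilibrium, every singleton at distance more than $C/k$ from both endpoints is inviting.*

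*Proof.* Let $j$ be such a singleton. Lemma 4.2 gives $R_j=O(1/k)$, so we can choose $C$ to make $B(x_j,3R_j)$ lie in $(0,1)$.

The set $U_j$ is an interval, since it is an intersection of intervals and half-lines. Let its endpoints be at distances $s$ and $S$ from $x_j$, where $0<s\le S$. Thus $v_j=s+S$. Put $g=\min_{l\ne j}c_l$. This function is 1-Lipschitz. It is concave on $U_j$, because no other stack is located there. It equals $s$ and $S$ at the respective endpoints, so

$$g(x)\ge\max\{s,|x-x_j|\}\qquad(x\in U_j).$$

We claim that no other singleton $i$ lies within distance $3s$ of $x_j$. Suppose one does, and let $j$ move to $x_i$. The resulting pair has weight at least 8, and it receives three sets of clients that are disjoint up to endpoints:

- It receives $U_i$. Lemma 4.4 with $\theta=1$ gives $\mu(U_j^+)\ge\frac{16}9v_j$, so (3) gives $v_i\ge\frac89v_j$.
- It receives $U_j$, where its cost is at most $(3s+|x-x_j|)/8\le g(x)$.
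- Let $R\ge s$ be the length of the part of $U_j$ on the side of $x_j$ away from $i$. The other part has length at most $3s/2$, so $R\ge\frac25v_j$. At distance $t\le4R/9$ beyond the endpoint away from $i$, the pair costs at most $(4R+t)/8\le R-t\le g$. So it receives further mass at least $\frac8{45}v_j$.

The total is at least $\frac{93}{45}v_j>2v_j$. The move is profitable, which proves the claim.

A singleton tying with $j$ at the nearer endpoint would be at distance $2s$ from $x_j$. So the stack tying there has weight at least 8. Comparing with it at the other endpoint gives $S\le s+(s+S)/8$, and hence $v_j\le16s/7$.

Now let $|z-x_j|\le5s/2$. Every other singleton costs at least $s/2$ at $z$. Every larger stack costs at least $g(x_j)-5s/16\ge s/2$. Since $|z-x_j|/2^p\le5s/16$, we have $z\in U_j^+$. Therefore $\mu(U_j^+)\ge5s>2v_j$. ∎

**Theorem 5.2.** *The conclusions of Theorem 5.1 hold for uniform clients on $[0,1]$ and every $p\ge3$.*

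*Proof.* We have $2/(1+(2/3)^p)\ge54/35>3/2$. The concavity argument of Lemma 4.5, applied for $s\le\log_2(3/2)$, gives $\theta<1$ and $\beta>1$ such that (5) holds whenever $n_i\ge2$.

Apart from $pd>1$, strong synergy entered the proof of Theorem 5.1 only through (5). We used (5) twice, in Lemmas 5.1 and 5.3. Each time, its only purpose was to show that a stack at distance at least $\eta/2$ from $\partial X$ is inviting. For large $k$, Lemma 5.4 gives that conclusion when the stack is a singleton. For bounded $k$, Lemma 5.3 is trivial. The rest of the proof is unchanged. ∎

## 6 A Single Mall in High Dimensions

A convex body is *isotropic* if the covariance matrix of its uniform distribution is a multiple of the identity. Cubes, balls and regular simplices are examples. The game is invariant under scaling, so we take the covariance to be the identity.

Let $\mu$ be uniform on such a body $X$, with $d\ge2$. Write $A_t=(A+B(0,t))\cap X$, and let $V$ be the radius of a ball of volume $|X|$. We use three published facts, in which $c_0>0$ is a universal constant:

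- The diameter satisfies $D\le2\sqrt{d(d+2)}\le4d$ [10].
- We have $V\ge c_0\sqrt{d/\log d}$. This is the standard equivalent form of the slicing bound [11, Theorem 1.1].
- With $h=c_0/\sqrt{\log d}$, every compact $A\subseteq X$ satisfies [11, Theorem 1.2]

$$\liminf_{t\downarrow0}\frac{\mu(A_t)-\mu(A)}t\ge h\min\{\mu(A),1-\mu(A)\}.$$

Put $\Gamma=\min\{hV/36,\,V/16\}$. Then $\Gamma\to\infty$ as $d\to\infty$, uniformly over isotropic bodies.

**Lemma 6.1.** *Let $P\subseteq X$ be compact with $0<\mu(P)\le u\le1$. Let $R=Vu^{1/d}/2$ and $0<\delta\le1$. If $\mu(P_{\delta R})\le9/10$, then $\mu(P_{\delta R})\ge(1+\Gamma\delta)\mu(P)$.*

*Proof.* First suppose $u^{1/d}\ge1/2$, so that $R\ge V/4$. On $[0,\delta R]$, the nondecreasing function $t\mapsto\mu(P_t)$ has derivative at least $h\mu(P)/9$ almost everywhere. Integrating proves the claim.

Now suppose $u^{1/d}<1/2$, and let $\tau=\delta R/(4d)$. Then $\tau\le1$, since $R\le V\le D$. By convexity and the diameter bound, $(1-\tau)P+\tau X\subseteq P_{\delta R}$. The Brunn–Minkowski inequality gives

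$$\mu(P_{\delta R})^{1/d}\ge(1-\tau)\mu(P)^{1/d}+\tau\ge\mu(P)^{1/d}+\tau/2.$$

Hence $\mu(P_{\delta R})/\mu(P)\ge1+d\tau/(2u^{1/d})=1+V\delta/16$. ∎

**Theorem 6.1.** *For every $p>0$, there is $d_0$ such that the following holds for uniform clients on any isotropic convex body of dimension $d\ge d_0$. For every $k\ge3$, every equilibrium has a single stack. For all sufficiently large $k$, the equilibria are exactly the placements with a single stack.*

*Proof.* Suppose an equilibrium has at least two stacks. Let $i$ be a smallest one, and write $n=n_i\le k/2$ and $u=u_i$. Let $j$ have the lowest utility per facility among the other stacks. Then $v_j\le(1-u)/(k-n)$. Also, Lemma 4.1 and $n_j\ge n$ give $v_j\le(1+1/n)v_i$. By (3),

$$\mu(U_i^+)\le\min\left\{\left(1+\frac1n\right)^2u,\ \frac{n+1}{k-n}(1-u)\right\}. \tag{9}$$

For $n=1$, this is at most $\min\{4u,1-u\}\le4/5$, because $k\ge3$. For $n\ge2$, it is at most $\min\{\frac94u,\frac32(1-u)\}\le9/10$.

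Let $R=Vu^{1/d}/2$ and $\delta=\delta_i(1)$, and put $P=\{x\in U_i:|x-x_i|\ge R\}$. The ball $B(x_i,R)$ has volume $2^{-d}u|X|$, so $\mu(P)\ge u/2$. No stack is lighter than $i$, so Lemma 4.4 gives $P_{\delta R}\subseteq U_i^+$. In particular, Lemma 6.1 applies.

The set $U_i^+$ also contains the clients of $U_i$ at distance less than $(1-\delta)R$ from $x_i$, and none of these lie in $P_{\delta R}$. The shell between radii $(1-\delta)R$ and $R$ has mass at most $d\delta2^{-d}u\le\delta u$. Therefore

$$\mu(U_i^+)\ge(1+\Gamma\delta)\mu(P)+\big(u-\mu(P)-\delta u\big)\ge\big(1+\delta(\Gamma/2-1)\big)u.$$

By (4), $\delta\ge(1-2^{-p})/(2n)$. By (9), $\mu(U_i^+)\le(1+3/n)u$. These bounds are incompatible once $(1-2^{-p})(\Gamma/2-1)>6$, which holds for all sufficiently large $d$.

Taking $d_0>1/p$ as well, the last claim follows from Proposition 3.1. ∎

## 7 Conclusion and Future Directions

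The effect of facility synergy depends on the dimension of the market. The same client behavior that permits scattered pairs on a line forces a bounded number of large malls in three dimensions. On uniform isotropic bodies of high dimension, with at least three facilities, it forces a single mall. In the political interpretation, a space with three or more issues supports only boundedly many parties, however many candidates there are.

The main open case is the plane with $p=1$. There our dilation multiplies area by $(2n+2)^2/(2n+1)^2$, which falls just short of $1+1/n$. We conjecture that Theorem 5.1 still holds. A proof might use the fact that a facility joining a neighboring stack also weakens the stack it leaves. It would also be interesting to find the exact exponents at which malls become forced, and to obtain good values for $C$ and $d_0$.

## Appendix A: Lower Bound on the Price of Anarchy

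We show that the cost bound of Lemma 4.2 is tight for moderate synergy.

**Proposition A.1.** *Let the clients be uniform on $[0,1]^d$, where $d\in\{1,2,3\}$, and suppose*

$$\frac1d<p<\frac{12}{(d+2)(2d+1)}.$$

*There is $n=n(p,d)$ such that the Price of Anarchy is $\Theta(k^{p-1/d})$ along $k=nN^d$, for $N=1,2,\dots$. In particular, it is unbounded on the interval for $1<p<4/3$.*

*Proof.* Divide the market into $N^d$ equal cubes, and place $n$ facilities at the center of each. To check equilibrium, rescale these cubes to side 1 and measure utility by volume. Every facility then has utility $1/n$. All estimates below are uniform in $N$.

After one facility moves, every client still has an option of cost at most $\sqrt d/(2(n-1)^p)$. A move to an unoccupied point therefore earns $O(n^{-pd})$. This is less than $1/n$ for large $n$.

Now suppose a facility joins another stack, which we place at the origin. By the same cost bound, for large $n$ every client $x$ of the enlarged stack has $|x|\le\sqrt d$.

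Let $e$ be one of the $2d$ signed coordinate vectors. If there is no stack at $e$, the boundary of the market gives $x\cdot e\le1/2$. Otherwise, let $w$ be the ratio of the weight at $e$ to $(n+1)^p$. Then $w|x|\le|x-e|$, which is equivalent to

$$x\cdot e\le\frac12+\gamma_e|x|^2,\qquad\text{where }\gamma_e=\frac{1-w^2}2.$$

We have $\gamma_e=2p/n+O(n^{-2})$ if the facility came from $e$, and $\gamma_e=p/n+O(n^{-2})$ otherwise.

The clients of the enlarged stack that lie outside its unit cube in two or more coordinates thus have volume $O(n^{-2})$. Its remaining new clients lie in layers over the faces. The layer in direction $e$ has volume at most

$$\gamma_e\int_{[-1/2,1/2]^{d-1}}\left(\frac14+|y|^2\right)dy+O(n^{-2})=\gamma_e\frac{d+2}{12}+O(n^{-2}).$$

So the enlarged stack receives volume at most

$$1+\frac{p(d+2)(2d+1)}{12n}+O(n^{-2}).$$

For large $n$, this is less than $1+1/n$, so the move earns less than $1/n$. Fix such an $n$. The placement is then an equilibrium for every $N$.

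In the original scale, its cost is at least $1/(4Nn^p)=\Omega(k^{-1/d})$. Lemma 3.1 gives the lower bound on the Price of Anarchy, and Lemma 4.2 gives the matching upper bound. ∎
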